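# How Much Do Federated Training Trajectories Reveal About the Global Gradient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Several federated learning methods fit a synthetic dataset to the trajectory of the global model and use it in place of the clients' data. Their analyses assume that the synthetic gradient is uniformly close to the global gradient. We determine how close any procedure can get when it sees only trajectories of proximal local training. Suppose the clients are $L$-smooth on $\mathbb R^d$ and their gradients are within $\sigma$ of the global gradient. Suppose also that all trajectories are observed at $k$ proximal strengths of order $\bar\lambda\ge 24L$, with relative precision $\tau$. For evenly spaced strengths, the minimax error is

$$
\Theta\left(\frac{L\sigma}{\bar\lambda}\,\min\Big\{1,\ \frac{d}{\min\{k,\log(1/\tau)\}}\Big\}\right),
$$

and no other choice of $k$ strengths does better. Thus a single strength is optimal up to a constant until both the number of strengths and the number of bits of precision exceed the number of model parameters. For the lower bound, we construct federations whose trajectories are exactly those of one quadratic, although their minimizer lies elsewhere. For the upper bound, we show that randomizing the proximal anchor makes Richardson extrapolation valid without any higher-order smoothness.

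## 1 Introduction

Federated learning trains one model on data that remain with the clients (McMahan et al., 2017). When the data are heterogeneous, local training drifts away from the global objective. FedProx (Li et al., 2020) limits this drift by penalizing the distance to an anchor. FedPTR (Chen et al., 2023) chooses the anchor more carefully. It fits an auxiliary dataset to the recent global trajectory and trains on that dataset to predict the next model.

The analysis of FedPTR assumes that the auxiliary loss $\tilde F$ and the global loss $F$ satisfy

$$
\sup_w\|\nabla\tilde F(w)-\nabla F(w)\|\le\sigma_d \tag{1}
$$

(Chen et al., 2023, Assumption 4.3). The authors read this as saying that trajectory matching has succeeded. However, the trajectory is produced by drifting local solvers, and it need not determine $\nabla F$. This raises a question that comes before any choice of matching algorithm: **what is the smallest $\sigma_d$ that can be obtained from global trajectories?**

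We answer it up to absolute constants. The server may use every anchor and several proximal strengths, up to a cap $\bar\lambda$. A cap is needed because, as the strength tends to infinity, local training reduces to one gradient evaluation. Our contributions are the following.

- We prove the minimax rate stated in the abstract. Improving on a single strength by a large factor $m$ takes $\Theta(md)$ strengths and $\Theta(md)$ bits of precision. With noisy rounds, it takes a number of rounds exponential in $md$.
- We construct strongly convex federations whose trajectories are matched exactly by an auxiliary loss with the wrong gradient. They give an error floor for every server rule, including server-side FedPTR with a constant regularization parameter.
- We give an estimator that attains the rate for nonconvex clients. To our knowledge, it is the first to go below the $1/\bar\lambda$ drift error by an arbitrary factor using only averaged proximal steps of bounded strength and Lipschitz gradients.

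## 2 Related Work

**Trajectory Matching in Federated Learning.** Cazenavette et al. (2022) introduced trajectory matching for dataset distillation. DynaFed (Pi et al., 2023), FedPTR and Gu et al. (2026) apply it to the global model. The convergence theorems of the first two take a bound such as (1) as a hypothesis. We study which such bounds are attainable.

**Bias of Local Updates.** FedProx minimizes an average of Moreau envelopes, so its fixed point is biased (Pathak and Wainwright, 2020). For convex clients and one strength, its rounds coincide with those of a single function, the proximal average (Bauschke et al., 2008). Server extrapolation accelerates the same surrogate problem (Li et al., 2024). Charles and Konečný (2021) study the trade-off between bias and conditioning. Wang (2026) determines it exactly for a fixed update rule and excludes rules that change over time. Richardson extrapolation combines several step sizes (Bach, 2021), and Mangold et al. (2025) use it to debias FedAvg when third derivatives are bounded. Our lower bound applies to every way of combining proximal rounds, and our upper bound needs no third derivative. Control variates (Karimireddy et al., 2020) change the local problem and lie outside our model.

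**Tomography and Approximation.** Several classical ideas guide the proofs. Finitely many X-rays of a compactly supported image leave invisible "ghosts", whereas infinitely many determine it (Smith et al., 1977). In the plane, $k$ X-rays resolve frequencies up to order $k$ (Logan, 1975). The ratio $d/k$ appears in the high-dimensional Jackson theorem of Newman and Shapiro (1964). Our ghost construction is related to tiling with several lattices at once (Kolountzakis and Wolff, 1999). Our estimator combines randomized smoothing (Duchi et al., 2012) with extrapolation of analytic functions (Demanet and Townsend, 2019). These works do not treat averages of nonlinear proximal maps.

## 3 Proposed Method

**Preliminaries on Proximal Rounds.** A *federation* is a probability distribution over differentiable losses $f:\mathbb R^d\to\mathbb R$. Its global objective satisfies $\nabla F=\mathbb E\nabla f$. Finitely many weighted clients are a special case. In one round, the server broadcasts an anchor $z$ and a strength $\lambda$, and each client computes

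$$
x_f(z,\lambda)=\arg\min_x\ f(x)+\frac\lambda2\|x-z\|^2 .
$$

The server observes only the average $\Phi_\lambda(z)=\mathbb E\,x_f(z,\lambda)$. For $\lambda>0$, this is equivalent to observing

$$
V_\lambda(z)=\lambda\big(z-\Phi_\lambda(z)\big)=\mathbb E\,\nabla f\big(x_f(z,\lambda)\big).
$$

FedProx takes $z$ to be the current model, and server-side FedPTR takes it to be the projected model. Every trajectory that uses strengths in a set $\Lambda$ can be computed from the maps $(V_\lambda)_{\lambda\in\Lambda}$, so we give the server these entire maps. Throughout,

$$
E=L\sigma/\bar\lambda,
$$

where $L$ and $\sigma$ are the constants in Assumptions 4.1 and 4.2.

**Definition 3.1 (Trajectory error).** An estimator receives Borel maps $\tilde V_\lambda$, $\lambda\in\Lambda$, with $\sup_z\|\tilde V_\lambda(z)-V_\lambda(z)\|\le\tau E$. It returns a vector field $\hat g$. We define

$$
\sigma^\star(\Lambda,\tau)=\inf_{\hat g}\ \sup\ \sup_{w}\|\hat g(w)-\nabla F(w)\|,
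$$

where the first supremum is over federations satisfying Assumptions 4.1 and 4.2 and over the allowed observations.

The parameter $\tau$ accounts for rounding, inexact local solves or imperfect matching.

### 3.1 Smoothed Trajectory Extrapolation

**A Round as an X-Ray.** Let $d=1$ and $t=1/\lambda$. Let $\chi_f(x,\xi)$ be the signed indicator of the region between the horizontal axis and the graph $\xi=f'(x)$. The local solution lies where this graph meets the line $x+t\xi=z$. Hence

$$
V_{1/t}(z)=\int\mathbb E\chi_f(z-t\xi,\xi)\,d\xi .
$$

This is the kinetic formulation of Burgers' equation (Brenier, 1984). Each strength gives an X-ray of the federation in one direction, and $F'$ is the missing X-ray at $t=0$. The picture suggests extrapolating in $t$. Our proofs work in every dimension and do not use this formula.

**Smoothing the Anchor.** The map $t\mapsto V_{1/t}(z)$ may be only Lipschitz, so direct extrapolation fails. We will show that it becomes analytic after averaging $z$ against a suitable kernel. For an integer $m\ge1$, define probability densities

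$$
\kappa_m(u)\propto\Big(\frac{\sin\sqrt m\,u}{\sqrt m\,u}\Big)^4e^{-u^2/2},\qquad
\phi_m(y)=\delta^{-d}\prod_{i=1}^d\kappa_m(y_i/\delta),\qquad
\delta=\frac{12\sigma}{\bar\lambda\sqrt{md}} .
$$

The first factor of $\kappa_m$ concentrates the kernel. The Gaussian factor controls its growth at complex arguments.

> **Algorithm 1: Smoothed Trajectory Extrapolation**
>
> **Input:** a point $w$, an integer $m\geq1$, and $n=26md$ distinct strengths $\lambda_1,\dots,\lambda_n\in[\bar\lambda/2,\bar\lambda]$.
>
> 1. Starting from $g=0$, repeat $g\leftarrow\tilde V_{\lambda_1}(w+g/\lambda_1)$ until an update changes $g$ by at most $\sigma/2$.
> 2. For each $j$, compute $H_j=\mathbb E_{y\sim\phi_m}\tilde V_{\lambda_j}(w+g/\lambda_j+y)$.
> 3. Set $c_j=\prod_{i\ne j}\lambda_j/(\lambda_j-\lambda_i)$.
>
> **Output:** $\hat g(w)=\sum_jc_jH_j$.

Step 1 finds a rough estimate that centers the local solutions near $w$. The $c_j$ are the Lagrange weights for extrapolating from the nodes $1/\lambda_j$ to $0$.

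## 4 Theoretical Analysis

We call a federation *admissible* if it satisfies two assumptions.

**Assumption 4.1.** Each $\nabla f$ is $L$-Lipschitz.

**Assumption 4.2.** For every client and every $w$, $\|\nabla f(w)-\nabla F(w)\|\le\sigma$.

Assumption 4.2 differs from the multiplicative dissimilarity condition of Chen et al. (2023), which forces every stationary point of $F$ to be stationary for every client. Their convergence theorem requires a strength above $36L$, so the range $\bar\lambda\ge24L$ used below includes theirs.

Write $\Lambda_k=\{\bar\lambda(1-j/(2k)):0\le j<k\}$. The letters $c,C$ denote positive absolute constants, and $\log(1/0)=\infty$.

**Theorem 4.3 (Minimax trajectory error).** Let $\bar\lambda\ge24L$, $0\le\tau\le1/2$, and $n_\star=\min\{k,\log(1/\tau)\}$. Every set $\Lambda\subset[\bar\lambda/2,\bar\lambda]$ of $k$ strengths satisfies

$$
\sigma^\star(\Lambda,\tau)\ge cE\min\{1,d/n_\star\}.
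$$

Conversely, if $\Lambda=\Lambda_k$ or $\tau=0$, then

$$
\sigma^\star(\Lambda,\tau)\le CE\min\{1,d/n_\star\}.
$$

For $\tau>0$, both bounds also hold over finite federations with equal weights.

The two directions follow from the next two theorems. Put $\mu=L/2$ and $q(w)=\frac\mu2\|w\|^2$. The federation whose only client is $q$ has

$$
\Phi^q_\lambda(z)=\frac{\lambda z}{\lambda+\mu},\qquad V^q_\lambda(z)=\frac{\lambda\mu z}{\lambda+\mu}.
$$

**Theorem 4.4 (Ghost federations).** Let $\bar\lambda>0$ and let $n\ge d$ be an integer. There is a number $\Delta_n$ with

$$
c\,\frac{L\sigma}{L+\bar\lambda}\,\frac dn\le\Delta_n\le\sigma
$$

such that each of the following is achieved by an admissible federation with $L/4$-strongly convex clients and $\|\nabla F(0)\|=\Delta_n$.

(a) For a given set $\Lambda\subset[0,\bar\lambda]$ of at most $n$ strengths, $\Phi_\lambda(z)=\Phi_\lambda^q(z)$ for all $\lambda\in\Lambda$ and all $z$.

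(b) For all $\lambda\in(0,\bar\lambda]$ and all $z$, $\|V_\lambda(z)-V^q_\lambda(z)\|\le e^{-4n}E$.

The map $\Phi^q_\lambda$ is a gradient step on $q$ with step size $1/(\lambda+\mu)$. In case (a), the auxiliary loss $q$ therefore has zero matching loss on every FedProx trajectory at a strength in $\Lambda$, from every starting point. Yet it violates (1) for every $\sigma_d<\Delta_n$.

**Theorem 4.5 (Extrapolation).** Let $\bar\lambda\ge24L$ and $\tau\le1/2$. For every admissible federation and every $w$, Step 1 of Algorithm 1 terminates with $\|g-\nabla F(w)\|\le5E$, and

$$
\|\hat g(w)-\nabla F(w)\|\le\frac{31E}{m}+\tau E\sum_j|c_j| .
$$

If $k\ge n$, the strengths can be chosen from $\Lambda_k$ so that $\sum_j|c_j|\le e^{4n}$.

Theorems 4.4 and 4.5 are proved in Appendices A and B. The remaining statements are proved in Appendix C.

**Remark 4.6.** The field $\hat g$ need not be a gradient. However, the objective of any admissible federation consistent with the observations satisfies (1) with at most twice the error bound of $\hat g$. So Theorem 4.3 is also sharp for auxiliary losses.

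The same obstruction limits optimization, even if the server chooses its strengths adaptively.

**Corollary 4.7 (Error floor).** Consider a deterministic server that runs $T$ exact rounds, uses at most $k$ distinct strengths in $[0,\bar\lambda]$, and outputs $\hat w$. There is an admissible federation of at most $(T+1)d+1$ weighted, strongly convex clients on which

$$
\|\nabla F(\hat w)\|\ge c\,\frac{L\sigma}{L+\bar\lambda}\min\{1,d/k\}.
$$

If the $k$ strengths are fixed in advance, the bound also holds in expectation for randomized servers, with a possibly infinite federation.

Server-side FedPTR with exact solves and a constant parameter has $k=2$, counting its unregularized warm-up. Hence no auxiliary dataset or projection rule removes its worst-case floor. For $\bar\lambda\ge24L$, the floor is attained when rounds are unlimited and $F$ is bounded below. Indeed, if $\hat g$ has error $\sigma_d$, the step $w\mapsto w-\hat g(w)/L$ decreases $F$ by at least $(\|\nabla F(w)\|^2-\sigma_d^2)/(2L)$.

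With random observation errors, the number of rounds takes the role of the precision.

**Corollary 4.8 (Trajectory length).** Let $\bar\lambda\ge24L$. A randomized server runs $T$ adaptive rounds with any strengths in $[\bar\lambda/2,\bar\lambda]$. Each value of $V_\lambda$ is observed with independent $\mathcal N(0,\varepsilon^2I/d)$ noise. Assume that $\varepsilon\ge E$ and $\tau:=\varepsilon/(E\sqrt T)\le1/2$. Over admissible federations with $\|\nabla F(0)\|\le\sigma$, the minimax expected error in estimating $\nabla F(0)$ is

$$
\Theta\big(E\min\{1,d/\log(1/\tau)\}\big).
$$

Finally, we record what infinitely many exact strengths reveal.

**Proposition 4.9.**

(a) For admissible federations with convex clients, the maps $(V_\lambda)_{\lambda\in\Lambda}$ determine $\nabla F$ whenever $\Lambda$ has an accumulation point in $(0,\infty)$. No relation between $\Lambda$ and $L$ is needed.

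(b) Suppose Assumption 4.2 is weakened to $\mathbb E\|\nabla f(w)-\nabla F(w)\|^2\le\sigma^2$. Then, already for $d=1$, some strongly convex federation has $\Phi_\lambda=\Phi_\lambda^q$ for all $\lambda\le\bar\lambda$ and $|F'(0)|\ge cL\sigma/(L+\bar\lambda)$.

## 5 Conclusion

We have determined how accurately proximal training trajectories specify the global gradient. A single strength gives error of order $L\sigma/\bar\lambda$. Additional strengths can reduce it without limit, but the cost of each improvement scales with the dimension. For large models, a guarantee of the form (1) below this level must therefore use more than the trajectory, such as local data or structure in the losses.

The results are worst-case, and Algorithm 1 is meant to establish attainability rather than to be run in practice. They do not cover the layer-adaptive penalty of FedPTR, client-side initialization from real data, or servers that exploit a particular finite-step local solver. The sharp rates for a fixed small number of clients and for $\bar\lambda\ll L$ remain open.

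## A Proof of Theorem 4.4

Each client will carry the same periodic pattern of bumps, with its own shift $a$ and linear tilt $b$. The global gradient depends on the law of $a$, whereas a round depends on the law of $a+\theta b$, with $\theta$ determined by the strength. We make the latter uniform while the former keeps an atom.

We use the following consequence of the Conway–Thompson theorem (Milnor and Husemoller, 1973, Chapter II, Theorem 9.5). There is $c_0\in(0,1]$ such that every $\mathbb R^d$ contains a self-dual lattice $\Gamma_0$ whose nonzero vectors have length at least $c_0\sqrt d$.

Set

$$
\Omega=100n,\qquad \Gamma=\frac{2\pi c_0\sqrt d}{\Omega}\,\Gamma_0,\qquad \mathbb T=\mathbb R^d/\Gamma .
$$

Let $\mathsf u$ be the uniform law on $\mathbb T$. The nonconstant characters of $\mathbb T$ are $a\mapsto e^{i\langle\omega,a\rangle}$, where $\omega$ ranges over the nonzero points of $\frac{\Omega}{c_0\sqrt d}\Gamma_0$. All sums over $\omega$ refer to these points.

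That lattice is $\Omega$-separated, so a volume comparison gives at most $(3R/\Omega)^d$ points of length at most $R$ when $R\ge\Omega$. Consequently,

$$
\sum_\omega\Big(\frac{\Omega}{\|\omega\|}\Big)^{2d}
\le\int_\Omega^\infty\Big(\frac{3R}{\Omega}\Big)^d\frac{2d\,\Omega^{2d}}{R^{2d+1}}\,dR=2\cdot3^d. \tag{2}
$$

**Lemma A.1.** Let $\rho$ be the probability density on $\mathbb R$ proportional to $(1-u^2)_+^{4n}$. Then $\|\rho^{(2l)}\|_1\le(32nl)^l$ for $1\le l\le2n$.

*Proof.* Put $M=4n$, $p=2l$ and $w_j=(1-u^2)^j$, and integrate over $[-1,1]$. We have $w_M^{(p)}=Qw_{M-p}$, where $Q$ has degree $p$ and leading coefficient at most $(2M)^p$ in absolute value. Integrating by parts $p$ times gives

$$
\int Q^2w_{M-p}=\int Qw_M^{(p)}\le p!\,(2M)^p\int w_M .
$$

Since $\int w_{j-1}=\frac{2j+1}{2j}\int w_j$, we also have $\int w_{M-p}\le2^p\int w_M$. By Cauchy–Schwarz,

$$
\int|w_M^{(p)}|\le(4Mp)^{p/2}\int w_M=(32nl)^l\int w_M. \qquad\blacksquare
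$$

**Lemma A.2.** There are laws of $(a,b)\in\mathbb T\times\{\|b\|\le1\}$ with $\mathbb Eb=0$ and $a\sim\frac12\delta_0+\frac12\mathsf u$ that achieve each of the following.

(a) For given $\theta_1,\dots,\theta_k\ge1$ with $k\le n$, each $a+\theta_jb$ is uniform on $\mathbb T$.

(b) For every $\theta\ge1$, the density of $a+\theta b$ with respect to $\mathsf u$ is within $e^{-4n}$ of $1$.

*Proof.* Let $\nu$ have density proportional to $(1-\|b\|^2)^{4n-(d-1)/2}$ on the unit ball. Its projection onto every unit vector has density $\rho$. Write $\hat\rho(v)=\int e^{ivu}\rho(u)\,du$. In both constructions, with probability $1/2$ we take $a=0$ and $b\sim\nu$.

*(b)* With the remaining probability, take $a\sim\mathsf u$ and $b=0$. The Fourier coefficient of $a+\theta b$ at $\omega$ is $\frac12\hat\rho(\theta\|\omega\|)$. Lemma A.1 with $l=n$ gives $|\hat\rho(v)|\le(32n^2/v^2)^n$. By (2) and $n\ge d$, the absolute values of these coefficients sum to at most $(0.0032)^n3^d\le e^{-4n}$.

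*(a)* We use the remaining probability to cancel those coefficients. Let $A(X)=\prod_j(1-X/\theta_j^2)$, and let $B$ be the Taylor polynomial of $1/A$ of degree $d-1$. Then

$$
A(X)B(X)=1-\sum_{l=d}^{k+d-1}\alpha_lX^l,\qquad\text{so}\qquad\sum_l\alpha_l\theta_j^{2l}=1\quad\text{for every }j .
$$

The coefficients of $A$ and $B$ are dominated in absolute value by those of $(1-X)^{-k}$. Since $k\le n$ and $l\le2n$,

$$
|\alpha_l|\le\binom{2k+l-1}{l}\le(4en/l)^l .
$$

Define the even function

$$
\rho_\omega=\sum_l(-1)^l\alpha_l\|\omega\|^{-2l}\rho^{(2l)} .
$$

It is supported in $[-1,1]$, has integral zero, and satisfies

$$
\hat\rho_\omega(\theta_j\|\omega\|)=\hat\rho(\theta_j\|\omega\|)\quad\text{for every }j. \tag{3}
$$

Lemma A.1 gives

$$
\|\rho_\omega\|_1\le\sum_{l\ge d}\Big(\frac{128e\,n^2}{\|\omega\|^2}\Big)^l\le2\Big(\frac{19n}{\|\omega\|}\Big)^{2d}.
$$

Hence (2) yields $\sum_\omega\|\rho_\omega\|_1\le4(3\cdot0.19^2)^d<1$.

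Let $\nu_\omega$ be the image of the signed measure $\rho_\omega(u)\,du$ under $u\mapsto u\omega/\|\omega\|$. Let $\bar\nu$ be $\sum_\omega|\nu_\omega|$, completed to a probability measure by an atom at the origin. For each $a$,

$$
K_a=\bar\nu-\sum_\omega\cos\langle\omega,a\rangle\,\nu_\omega
$$

is nonnegative, symmetric, and of mass one. With the remaining probability $1/2$, draw $a\sim\mathsf u$ and then $b\sim K_a$. Orthogonality of characters and $\nu_{-\omega}=\nu_\omega$ give

$$
\mathbb E\,e^{i\langle\omega,a+\theta b\rangle}=\tfrac12\hat\rho(\theta\|\omega\|)-\tfrac12\hat\rho_\omega(\theta\|\omega\|).
$$

By (3), this vanishes for every $\omega$ when $\theta=\theta_j$. $\blacksquare$

*Proof of Theorem 4.4.*

**The clients.** Set

$$
\ell=\frac{\sigma}{4(\mu+\bar\lambda)},\qquad r=\frac{\pi c_0^2d}{100n}\,\ell,\qquad
\psi(x)=\frac{Lr}{96}\,x_1\Big(1-\frac{\|x\|^2}{r^2}\Big)_+^3 .
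$$

For $\|x\|\le1$ and $v=1-\|x\|^2$, the Hessian of $x_1v^3$ is

$$
-6v^2(e_1x^\top+xe_1^\top+x_1I)+24x_1v\,xx^\top .
$$

Its norm is at most $18v^2+24v(1-v)\le24$. Thus $\|\nabla^2\psi\|\le L/4$. Since $\nabla\psi$ vanishes outside the ball of radius $r$, we also have $\|\nabla\psi\|\le Lr/4$.

The lattice $\ell\Gamma$ is $2r$-separated, so $\Psi(x)=\sum_{\gamma\in\Gamma}\psi(x-\ell\gamma)$ satisfies the same two bounds. Define

$$
f_{a,b}(x)=\frac\mu2\|x\|^2+\frac\sigma4\langle b,x\rangle+\Psi(x-\ell a).
$$

Its Hessian lies between $LI/4$ and $3LI/4$. Moreover, $Lr\le L\ell\le\min\{\sigma/2,E/4\}$. When the tilts lie in the unit ball, the gradients of any two clients therefore differ by at most $\sigma/2+Lr/2\le\sigma$. So **every** federation made of these clients is admissible.

Draw $(a,b)$ from either law in Lemma A.2. The gradient of a periodic function has mean zero, so

$$
\nabla F(x)=\mu x+\tfrac12\nabla\Psi(x),\qquad \|\nabla F(0)\|=\frac{Lr}{192}=:\Delta_n .
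$$

This number satisfies the stated bounds.

**The rounds.** Fix $\lambda\in[0,\bar\lambda]$, and put $s=1/(\mu+\lambda)$ and $\theta=s(\mu+\bar\lambda)\ge1$. Let $U_s$ be the gradient of the Moreau envelope

$$
p\mapsto\min_y\ \Psi(y)+\frac{\|y-p\|^2}{2s}.
$$

Since $sL/4\le1/2$, the minimizer $y$ is unique. It solves $y+s\nabla\Psi(y)=p$, and $U_s(p)=\nabla\Psi(y)$. The field $U_s$ is $\ell\Gamma$-periodic, has mean zero, is bounded by $Lr/4$, and is $L/2$-Lipschitz.

With $y=x-\ell a$, the optimality condition for client $(a,b)$ reads

$$
y+s\nabla\Psi(y)=s\lambda z-\ell(a+\theta b).
$$

Therefore

$$
x_{f_{a,b}}(z,\lambda)=\Phi^q_\lambda(z)-s\Big[\frac\sigma4b+U_s\big(s\lambda z-\ell(a+\theta b)\big)\Big]. \tag{4}
$$

For (a), apply Lemma A.2(a) to the values of $\theta$ arising from $\Lambda$. The bracket in (4) then has mean zero for every $z$.

For (b), Lemma A.2(b) bounds the norm of its mean by $e^{-4n}Lr/4\le e^{-4n}E$. Multiplying (4) by $\lambda$ and using $s\lambda\le1$ completes the proof. $\blacksquare$

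## B Proof of Theorem 4.5

Fix $w$. Given a vector $g$ and a client $f$, write $\xi(x)=\nabla f(w+x)-g$. At strength $1/t$ and anchor $w+tg+y$, the local solution $w+x$ is characterized by

$$
x+t\xi(x)=y. \tag{5}
$$

**Lemma B.1.** Step 1 terminates with $\|g-\nabla F(w)\|\le5E\le\sigma$.

*Proof.* Let $\lambda\in[\bar\lambda/2,\bar\lambda]$. Then $\beta:=L/(\lambda-L)\le24L/(11\bar\lambda)\le1/11$. Taking $y=0$ in (5) gives $L\|x\|\le\beta\|\xi(0)\|$, and hence

$$
\|V_\lambda(w+g/\lambda)-\nabla F(w)\|\le\beta\big(\sigma+\|g-\nabla F(w)\|\big). \tag{6}
$$

The errors $e$ and $e^+$ before and after an update thus satisfy $e^+\le\beta(\sigma+e)+E/2$. Since $E\le\sigma/24$, they are eventually below $\sigma/4$, so the loop stops.

At the last update, $e\le\sigma/2+e^+$. Together with the recursion, this gives $e\le\sigma$. Then $e^+\le2\beta\sigma+E/2\le5E$. $\blacksquare$

Put $R=6/\bar\lambda$ and $D=12\sigma/\bar\lambda$, so that $RL\le1/4$, $LD=12E$ and $D^2=md\,\delta^2$.

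**Lemma B.2.** The kernel $\phi_m$ is entire and satisfies $\int\|y\|^2\phi_m(y)\,dy\le\pi D^2/m^2$. For $X,Y\in\mathbb R^d$,

$$
|\phi_m(X+iY)|\le\delta^{-d}e^{9md}\exp\Big(\frac{-\|X\|^2/2+\|Y\|^2}{\delta^2}\Big).
$$

*Proof.* Integrating over $|u|\le m^{-1/2}$ shows that the normalizing integral of $\kappa_m$ is at least $2\sin^4(1)e^{-1/2}/\sqrt m\ge1/(2\sqrt m)$. Since $\int_{\mathbb R}\sin^4(u)/u^2\,du=\pi/2$, the second moment of $\kappa_m$ is at most $\pi/m$.

Next, $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}$ and $4\sqrt m|v|\le8m+v^2/2$. Hence

$$
|\kappa_m(u+iv)|\le2\sqrt m\,e^{8m}e^{-u^2/2+v^2}\le e^{9m}e^{-u^2/2+v^2}.
$$

Rescale and take the product over coordinates. $\blacksquare$

**Lemma B.3.** If $\|g-\nabla F(w)\|\le\sigma$, there is a $\mathbb C^d$-valued function $h$, holomorphic on $|t|<R$ and continuous on $|t|\le R$, such that

$$
\int\phi_m(y)V_{1/t}(w+tg+y)\,dy=\nabla F(w)+h(t)\qquad(0<t\le R).
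$$

It satisfies $\|h(0)\|\le22E/m$ and $\max_{|t|\le R}\|h(t)\|\le24Ee^{17md}$.

*Proof.* For real $t\in[0,R]$, the map in (5) is a bi-Lipschitz bijection with positive Jacobian. Changing variables gives the stated identity with $h=\mathbb Eh_f$, where

$$
h_f(t)=\int\phi_m\big(x+t\xi(x)\big)\,\big(\xi(x)-\xi(0)\big)\,\det\big(I+t\nabla\xi(x)\big)\,dx. \tag{7}
$$

Here $\nabla\xi$ exists almost everywhere and has norm at most $L$. The integrand is entire in $t$, because $t$ no longer appears inside the client's gradient.

Now let $t$ be complex with $|t|\le R$. Since $\|\xi(0)\|\le2\sigma$, we have $\|t\xi(x)\|\le D+\|x\|/4$. Write $x+t\xi(x)=X+iY$. Then

$$
\|X\|^2\ge\tfrac9{16}\|x\|^2-\tfrac32D\|x\|,\qquad\|Y\|\le D+\tfrac14\|x\|,
$$

and so

$$
-\tfrac12\|X\|^2+\|Y\|^2\le-\tfrac7{32}\|x\|^2+\tfrac54D\|x\|+D^2\le-\tfrac18\|x\|^2+6D^2 .
$$

The determinant in (7) has modulus at most $(5/4)^d$. By Lemma B.2, the integrand has norm at most

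$$
e^{15md}(5/4)^d\,\delta^{-d}\,L\|x\|\,e^{-\|x\|^2/(8\delta^2)} .
$$

This bound is uniform in $t$ and $f$, which proves holomorphy and continuity of $h$. Its integral is at most

$$
e^{15md}\big(\tfrac54\sqrt{8\pi}\big)^d\,2L\delta\sqrt d\le2LD\,e^{17md}=24Ee^{17md}.
$$

Finally, $\|h(0)\|\le L\int\|x\|\phi_m(x)\,dx\le\sqrt\pi LD/m\le22E/m$. $\blacksquare$

*Proof of Theorem 4.5.* Lemma B.1 proves the claim about Step 1 and allows us to apply Lemma B.3. The nodes $t_j=1/\lambda_j$ lie in $(0,R/3]$. Hermite's interpolation formula gives

$$
h(0)-\sum_jc_jh(t_j)=\frac1{2\pi i}\oint_{|t|=R}\frac{h(t)}{t}\prod_j\frac{-t_j}{t-t_j}\,dt .
$$

Each factor of the product has modulus at most $1/2$. With $n=26md$, the right side has norm at most

$$
24Ee^{17md}2^{-26md}\le24Ee^{-md}\le9E/m .
$$

Since $\sum_jc_j=1$, exact observations give an error of at most $31E/m$. Observation errors add at most $\tau E\sum_j|c_j|$.

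For the last claim, choose

$$
\lambda_j=\bar\lambda\Big(1-\frac{(j-1)\lfloor k/n\rfloor}{2k}\Big)\in\Lambda_k .
$$

Then $|\lambda_i-\lambda_j|\ge\bar\lambda|i-j|/(4n)$, and therefore

$$
\sum_j|c_j|\le\sum_j\frac{(4n)^{n-1}}{(j-1)!\,(n-j)!}=\frac{(8n)^{n-1}}{(n-1)!}\le(8e)^n\le e^{4n}.\qquad\blacksquare
$$

## C Remaining Proofs

### C.1 Proof of Theorem 4.3

**Lower bound.** If $k\le\log(1/\tau)$, use Theorem 4.4(a) with $n=\max\{d,k\}$. Otherwise use Theorem 4.4(b) with $n=\max\{d,\lceil\log(1/\tau)\rceil\}$. In both cases, $n\le2\max\{d,n_\star\}$.

The maps $V^q_\lambda$ are allowed observations both for the ghost federation and for the single client $q$. Their gradients at $0$ differ by $\Delta_n$. Every estimator therefore errs by at least $\Delta_n/2$ on one of them.

When $\tau>0$, the discrepancy between the two families of maps is bounded by a number strictly below $\tau E$. By (4), the quantity $\lambda(z-x_{f_{a,b}}(z,\lambda))$ is Lipschitz in $(a,b)$, uniformly in $z$ and $\lambda$. So is $\nabla f_{a,b}(0)$. The parameter space is compact, so the law of $(a,b)$ can be approximated in Wasserstein distance by equally weighted finite samples. A close enough approximation is admissible, has discrepancy at most $\tau E$, and has $\|\nabla F(0)\|\ge\Delta_n/2$.

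**Upper bound.** If $n_\star<130d$, return the result of Step 1, which has error at most $5E$. Otherwise run Algorithm 1 with $m=\lfloor n_\star/(130d)\rfloor$. Then $n=26md\le k$ and $\tau\le e^{-5n}$. By Theorem 4.5, the error is at most $31E/m+e^{-n}E\le32E/m$. When $\tau=0$, no bound on the weights is needed, so any $k$ strengths will do. $\blacksquare$

### C.2 Proof of Corollary 4.7

Run the server on the single client $q$, and record its queries and its output $\hat w$. Apply Theorem 4.4(a) to the strengths it used, with $n=\max\{d,k\}$. The resulting federation gives the same replies.

The $T$ replies and $\nabla F(0)$ form the mean of a random vector in $\mathbb R^{(T+1)d}$. By Carathéodory's theorem, a weighted federation of at most $(T+1)d+1$ of the same clients has the same mean. It is admissible and also produces $\hat w$. By smoothness,

$$
\|\nabla F(\hat w)\|+2\|\nabla q(\hat w)\|\ge\Delta_n-L\|\hat w\|+L\|\hat w\|=\Delta_n .
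$$

One of the two federations thus has gradient norm at least $\Delta_n/3$ at $\hat w$.

If the strengths are fixed in advance, the federation in Theorem 4.4(a) does not depend on the server's random choices. Take expectations in the same inequality. $\blacksquare$

### C.3 Proof of Corollary 4.8

**Lower bound.** Compare $q$ with the federation of Theorem 4.4(b), taking $n=\max\{d,\lceil\log(1/\tau)\rceil\}$. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most

$$
\frac{Td\,e^{-8n}E^2}{2\varepsilon^2}=\frac{d\,e^{-8n}}{2\tau^2}\le\frac n2e^{-6n}.
$$

Pinsker's inequality bounds their total variation distance by $1/2$. Le Cam's two-point bound then gives expected error at least $\Delta_n/4$.

**Upper bound.** If $\log(1/\tau)<156d$, average $T$ observations of $V_{\bar\lambda}(0)$. By (6), the expected error is at most $5E$.

Otherwise put $m=\lfloor\log(1/\tau)/(156d)\rfloor$ and $n=26md$. Then $\tau\le e^{-6n}$ and $T\ge\tau^{-2}\ge n$. Run Algorithm 1 at $w=0$ with strengths $\Lambda_n$, replacing Step 1 by $g=0$. Lemma B.3 applies because $\|\nabla F(0)\|\le\sigma$. Estimate each $H_j$ from $\lfloor T/n\rfloor$ independent anchors.

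The map $V_\lambda$ is $2L$-Lipschitz. By Lemma B.2, each sample therefore has root-mean-square deviation at most $\varepsilon+2\sqrt\pi LD\le44\varepsilon$. Sampling adds expected error at most

$$
44\varepsilon\,e^{4n}\sqrt{2n/T}\le44\sqrt{2n}\,e^{-2n}E\le E/m .
$$

The total is at most $32E/m$. $\blacksquare$

### C.4 Proof of Proposition 4.9

(a) Use (7) with $g=0$ and with a centered Gaussian density $\phi$ in place of $\phi_m$. Fix $t_0\ge0$. By convexity, $x\mapsto x+t_0\xi(x)$ is a bi-Lipschitz bijection with positive Jacobian, and

$$
\|x+t_0\xi(x)\|\ge\|x\|-t_0\|\xi(0)\| .
$$

For complex $t$ with $|t-t_0|\le1/(4L)$, write $x+t\xi(x)=X+iY$. Then $\|X\|\ge\frac34\|x\|-K$ and $\|Y\|\le\frac14\|x\|+K$, where $K$ does not depend on the client. So the integrand in (7) has an integrable bound that is uniform in $t$ and $f$.

It follows that $\nabla F(w)+\mathbb Eh_f(t)$ is analytic near $[0,\infty)$. Its values at $t=1/\lambda$, $\lambda\in\Lambda$, are observed. By the identity theorem they determine its value at $0$, which is $\int\phi(y)\nabla F(w+y)\,dy$. Let the variance of $\phi$ tend to zero.

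(b) Use the clients of Appendix A with $d=1$, $\Gamma=\frac\pi2\mathbb Z$, $r=\ell/2$ and $a=0$. Let $b$ have density $\frac3{2\pi}(\sin b/b)^4$. It has mean zero and variance $3/4$, so the weakened assumption holds.

The characteristic function of $b$ vanishes outside $(-4,4)$, while the frequencies of $\mathbb T$ are $4\mathbb Z$. Hence $\theta b$ is uniform on $\mathbb T$ for every $\theta\ge1$. Equation (4) gives $\Phi_\lambda=\Phi^q_\lambda$ for all $\lambda\le\bar\lambda$, whereas $F'(0)=\Psi'(0)=L\ell/192$. $\blacksquare$
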